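\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Rd}{\mathrm{Rd}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\title{Optimal Randomness Bounds for Adaptive Estimation\\ via Discrete Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

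\begin{document}
\maketitle

\begin{abstract}
Suppose an estimator uses $n$ random bits and has $\ell_\infty$ error $\eps$ in $\R^d$. A randomness steward runs it on $k$ adaptively chosen inputs while spending far fewer than $nk$ bits. With one execution per input, Hoza and Klivans (2018) achieved $n+O(k\log(d+1))$ bits and error $O(\eps d)$, and asked whether either bound can be improved. We answer both questions. For error $C\eps$ with $C\ge2$, the optimal cost per round is $\Theta(\log(d+1)+d/C^2)$ bits, until this reaches the cost of fresh randomness. Hence their number of bits is optimal, while the best error at that budget is $\Theta(\eps\sqrt{d/\log d})$. The upper bound adapts the discrete prior with which Luo et al.\ (2022) analyzed floored gradient descent. Our optimal steward is not explicit, but for every fixed $\alpha>0$ we give a polynomial-time steward with error $O(\eps d^{1/2+\alpha})$ at the same budget. The lower bound applies to every one-query steward that succeeds with positive probability, and its logarithmic term survives exponentially many adaptive executions per input.
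\end{abstract}

\section{Introduction}
Reusing random bits across calls to a subroutine is a basic task in derandomization. We consider subroutines that estimate a vector. A function $f:\{0,1\}^n\to\R^d$ is \emph{$(\eps,\delta)$-concentrated at $\mu$} if
\[
\Pr_X\left[\norm{f(X)-\mu}_\infty>\eps\right]\le\delta
\]
for uniform $X$. For example, $X$ may select a mini-batch, $f(X)$ may be its gradient, and $\mu$ the full gradient. In each of $k$ rounds, an \emph{owner} chooses a concentrated function $f_t$ after seeing the earlier answers. A \emph{steward}, who holds all the random bits, evaluates $f_t$ and returns an estimate $Y_t$ of its center $\mu_t$.

If the functions were fixed in advance, one string $X$ would serve all rounds. An adaptive owner can instead read $X$ from the low-order digits of an answer, and then choose a function that is wrong at $X$. The steward must therefore round its answers or replace the bits that they reveal. In this paper we determine, up to constant factors, how many bits are needed at each level of accuracy.

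\subsection{Prior work}
The model is due to Hoza and Klivans~\cite{HK}, who built on~\cite{IZ,INW,SZ}. Their main steward evaluates each function once, has error $O(\eps d)$, fails with probability at most $k\delta+0.1$, and uses $n+O(k\log(d+1))$ bits. A variant has error $O(\eps)$ and uses $n+O(kd)$ bits. Their lower bound for one-query stewards is $n+\Omega(k)-O(\log(1/\delta))$, which does not grow with $d$. They left the construction of optimal stewards as their main open problem, and singled out two questions.
\begin{itemize}
\item[(Q1)] Does a one-query steward with failure probability at most $0.1$ need $n+\Omega(k\log(d+1))$ bits?
\item[(Q2)] Can a one-query steward with $n+O(k\log(d+1))$ bits have smaller error, and in particular error $O(\eps)$?
\end{itemize}
To our knowledge both have remained open. Vander Woude et al.~\cite{VW} found an obstacle to progress on (Q2). If a deterministic rounding map takes only $\poly(d)$ values on every $\ell_\infty$ ball of radius $\eps$, then its error is $\Omega(\eps d/\log d)$.

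\paragraph{Discrete priors.}
Our starting point comes from generalization theory. Luo et al.~\cite{LBL} round the residual between a gradient step and a reference step, and measure the resulting trajectory against a discrete prior centered at the reference. Under that prior a zero correction is almost free and a unit correction costs a logarithm. The code length of a step is then, up to this logarithm, at most the \emph{squared Euclidean norm} of the residual divided by the squared precision. These lengths add up along an adaptive trajectory without any stability assumption.

\subsection{Our contributions}
We carry this accounting over to stewards and prove that it gives the right answer. Write $n_\delta=n-\log(1/\delta)$, so that a concentrated function has at most $2^{n_\delta}$ bad inputs.

\paragraph{Optimal stewards.}
Let $m^*$ be the least number of random bits of a one-query steward with error $C\eps$ and failure probability $k\delta+0.1$. For $C\ge2$ and mild conditions on the other parameters, Corollary~\ref{cor:tight} states that
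\[
m^*=n_\delta+\Theta\left(k\cdot\min\left\{n_\delta,\ \log(d+1)+\frac{d}{C^2}\right\}\right).
\]
In the following remarks, assume that $n_\delta=\omega(\log d)$ and $\log(1/\delta)=o(k\log(d+1))$.
\begin{enumerate}
\item The answer to (Q1) is yes, however large an error is allowed.
\item In (Q2) the error can be reduced from $O(\eps d)$ to $O(\eps\sqrt{d/\log d})$, and no further. Error $O(\eps)$ costs $\Omega(\min\{n_\delta,d\})$ bits per round.
\item Our rounding is random, which is how it avoids the obstacle of~\cite{VW}. Its coins are counted in $m^*$.
\end{enumerate}

\paragraph{Why does a prior help?}
Take $\mu_t$ as the reference. The residual has squared Euclidean norm at most $d\eps^2$ and the precision is $C\eps$, so the bound of~\cite{LBL} suggests a code length of about $d/C^2$. Counting all possible values of a fixed rounding map gives at least order $d/C$~\cite{VW}. The difficulty is that the algorithm in~\cite{LBL} computes its reference, whereas a steward does not know $\mu_t$. We construct roundings that never see the reference and still have a short code relative to it.

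\paragraph{Efficient stewards.}
The optimal steward uses tables of size exponential in $d$. For each fixed $\alpha\in(0,1]$, Theorem~\ref{thm:eff} gives a polynomial-time steward that uses
\[
n+O_\alpha\left(k\left(1+\frac{d^{1+\alpha}}{C^2}\right)\log(d+1)\right)
\]
bits. The exponent $1/2$ in the error can thus be approached efficiently.

\paragraph{More queries.}
Theorem~\ref{thm:lower} shows that almost $\log(d+1)$ bits per round are needed with any number $q\ll2^{n_\delta/2}/d$ of adaptive queries. For nonadaptive queries the term $d/C^2$ in our lower bound becomes $d/(qC^2)$. Below these bounds, some owner makes the steward fail with probability one. Appendix~\ref{app:compare} tabulates the old and new results.

\section{Other Related Work}
\paragraph{Rounding in high dimension.}
Kindler et al.~\cite{KORW} used correlated sampling from a smooth product density to round points of $\R^d$ so that $x,x'$ are separated with probability $O(\norm{x-x'}_2)$. Their sampler takes exponential time. Our optimal rounding combines their idea with the Poisson matching lemma of Li and Anantharam~\cite{LA} and Newman's sparsification of shared randomness~\cite{New}. Alon and Klartag~\cite{AK} related such tilings to Dirichlet eigenvalues, which also appear in our lower bound. Naor and Regev~\cite{NR} obtained convex tiles of small surface area by an induction on dimension, and our efficient rounding is also recursive.

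\paragraph{Replicability.}
Hopkins et al.~\cite{HIKLY} relate replicable mean estimation to tilings of small surface area. Topological lower bounds on the number of likely outputs of an estimator appear in~\cite{CMY,DPVV}. Our $\log(d+1)$ bound rests on the same phenomenon, but it needs the outputs to be spread over the steward's seeds for one fixed function.

\paragraph{Adaptive data analysis.}
Short transcripts are a standard protection against adaptive overfitting~\cite{DFHPRR,BH}. Cohen et al.~\cite{CKMSST} study whether a mechanism that holds an i.i.d.\ sample needs coins of its own. A steward is charged for both its samples and its coins.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notations.}
Logarithms are binary unless written $\ln$. Floors of vectors are taken coordinatewise. We write $(t)_+=\max\{t,0\}$, $\clip_a(t)=\min\{a,(t)_+\}$ and $\norm{X}_{L^p}=(\E|X|^p)^{1/p}$. In all proofs we rescale so that $\eps=1$.

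\paragraph{Stewards.}
Fix $n,k,d,\eps$ and $\delta\in(0,1)$. An owner maps each history $Y_1,\dots,Y_{t-1}$ to a pair $(f_t,\mu_t)$ such that $f_t$ is $(\eps,\delta)$-concentrated at $\mu_t$. A $q$-query steward with $m$ random bits is a deterministic procedure with a uniform seed in $\{0,1\}^m$. In round $t$ it evaluates $f_t$ at no more than $q$ points and returns $Y_t\in\R^d$. It is an \emph{$(\eps',\delta')$-steward} if, for every owner,
\[
\Pr\left[\max_{t\le k}\norm{Y_t-\mu_t}_\infty>\eps'\right]\le\delta'.
\]
It is \emph{nonadaptive} if the query points of a round depend only on the seed and the earlier rounds. Every one-query steward is nonadaptive.

\paragraph{Expanders.}
We use explicit expanders through the mixing lemma.
\begin{lemma}[see {\cite[Chapter 4]{Vad}}]\label{lem:exp}
For all $m$ and $\lambda\in(0,1/2]$ there is a regular multigraph on $\{0,1\}^m$ in which a random neighbor can be computed from $O(\log(1/\lambda))$ bits in time $\poly(m,\log(1/\lambda))$, with the following property. If $s$ is uniform, $s'$ is a random neighbor of $s$, and $A,B$ have densities $a,b$, then $|\Pr[s\in A,\,s'\in B]-ab|\le\lambda\sqrt{ab}$.
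\end{lemma}

\paragraph{A smooth window.}
For an integer $N\ge1$, define a distribution on $\Z$ by $\nu(i)=(N-|i|)_+^2/Z_N$, where $Z_N=(2N^3+N)/3$. It is supported on $|i|\le N-1$, and
\begin{equation}\label{eq:hell}
\sum_{i\in\Z}\left(\sqrt{\nu(i)}-\sqrt{\nu(i-1)}\right)^2=\frac{2N}{Z_N}\le\frac3{N^2}.
\end{equation}
For $u\in\Z^d$ let $P_u(y)=\prod_j\nu(y_j-u_j)$. Recall that the squared Hellinger distance $\|\sqrt P-\sqrt Q\|_2^2$ is convex in $Q$, is subadditive over products, and is at least the squared total variation distance.

\paragraph{Moment inequality.}
For independent centered $X_j$ and $p\ge2$, symmetrization and the inequalities of Khintchine and Minkowski give
\begin{equation}\label{eq:mz}
\Big\|\sum_jX_j\Big\|_{L^p}\le2\sqrt p\,\Big(\sum_j\norm{X_j}_{L^p}^2\Big)^{1/2}.
\end{equation}

\section{Stewards from Discrete Priors}\label{sec:frame}
Both of our stewards have the form of Algorithm~\ref{alg}. They differ only in the rounding maps, from which we need the following property.

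\begin{definition}[List rounding]\label{def:list}
Let $C\ge2$ and let $\ell\ge1$ be an integer. A $(C,\ell,\beta)$-list rounding consists of maps $\rho_r:\Z^d\to\Z^d$, indexed by $r\in\{0,1\}^\ell$, and sets $\cL(v)$ of size at most $2^\ell$, indexed by $v\in\Z^d$, such that
\begin{enumerate}
\item $\norm{\rho_r(u)-u}_\infty\le C-2$ for all $r$ and $u$;
\item $\Pr_r[\rho_r(u)\notin\cL(v)]\le\beta$ whenever $\norm{u-v}_\infty\le1$.
\end{enumerate}
We call the event $\rho_r(u)\notin\cL(v)$ a miss.
\end{definition}

\begin{algorithm}[t]
\caption{Steward with list rounding\label{alg}}
\KwIn{A uniform seed. Rounding maps $\rho_r$.}
\KwResult{Answers $Y_1,\dots,Y_k$.}
Expand the seed into blocks $(X_t,r_t)\in\{0,1\}^{n+\ell}$ with the generator of Lemma~\ref{lem:gen}\;
\For{$t=1,\dots,k$}{
Receive $f_t$ and set $u_t\gets\lfloor f_t(X_t)/\eps\rfloor$\;
Return $Y_t\gets\eps\,\rho_{r_t}(u_t)$\;
}
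\end{algorithm}

\begin{theorem}\label{thm:frame}
Let $\gamma\in(0,1)$. With a $(C,\ell,\gamma/(2d^4))$-list rounding, Algorithm~\ref{alg} is a one-query $(C\eps,k\delta+\gamma)$-steward that uses $n+O(k(\ell+\log(2/\gamma)))$ random bits. Expanding the seed takes time $\poly(n,k,\ell,\log(2/\gamma))$.
\end{theorem}

\noindent\textbf{Remarks.}
The proof is in Appendix~\ref{app:frame}. The lists appear only in the analysis, where $\cL(\lfloor\mu_t/\eps\rfloor)$ receives a constant share of the prior for $Y_t/\eps$. A miss lengthens the code but does not make the answer wrong. This is why the miss probability need not decrease with $k$.

\section{Optimal and Efficient Stewards}\label{sec:upper}
We first ignore running time and obtain the exact quadratic code length.

\begin{theorem}\label{thm:opt}
For all $C\ge2$ and $\gamma\in(0,1)$ there is a one-query $(C\eps,k\delta+\gamma)$-steward whose number of random bits is
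\[
n+O\left(k\left(\log\frac{2d}\gamma+\frac d{C^2}\right)\right).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:frame}, it suffices to construct a $(C,\ell,\beta)$-list rounding with $\ell=O(d/C^2+\log(2d/\beta))$ for each $\beta\in(0,1)$. Take the window $\nu$ with $N=\min\{\lfloor C\rfloor-1,d\}$. Then $d/N^2\le9d/C^2+1$.

\emph{The prior.} Let $\nu_a=\nu(\cdot-a)$ and $\bar\nu=(\nu_{-1}+\nu_0+\nu_1)/3$. The prior at $v$ is $Q_v(y)=\prod_j\bar\nu(y_j-v_j)$. Its support is the box $B_v=v+\{-N,\dots,N\}^d$. For $|a|\le1$ we have $\nu_a\le3\bar\nu$. Convexity and \eqref{eq:hell} give $\|\sqrt{\nu_a}-\sqrt{\bar\nu}\|_2^2\le12/N^2$. Therefore
\[
\sum_i\frac{\nu_a(i)^2}{\bar\nu(i)}=1+\sum_i\frac{(\nu_a(i)-\bar\nu(i))^2}{\bar\nu(i)}\le1+(1+\sqrt3)^2\frac{12}{N^2}\le1+\frac{90}{N^2}.
\]
Multiplying over coordinates, we obtain for $\norm{u-v}_\infty\le1$
\begin{equation}\label{eq:chi}
\sum_{y\in B_v}\frac{P_u(y)^2}{Q_v(y)}\le\Gamma:=e^{90d/N^2}.
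\end{equation}

\emph{One random map.} Give each residue class of $\Z^d$ modulo $2N+1$ an independent exponential variable of mean one, and let $E_y$ be the variable of the class of $y$. Within any box $B_v$ the $E_y$ are independent. Let $\rho(u)$ minimize $E_y/P_u(y)$ over the support of $P_u$. Then $\norm{\rho(u)-u}_\infty\le N-1\le C-2$. Order $B_v$ by increasing $E_y/Q_v(y)$, and let the list of $v$ consist of the first $\lceil2\Gamma/\beta\rceil$ points, or of all points if there are fewer.

Fix $u,v$ with $\norm{u-v}_\infty\le1$, so that $P_u$ is supported in $B_v$. The next calculation is that of the Poisson matching lemma~\cite{LA}. The minimum $T=\min_yE_y/P_u(y)$ is exponential of mean one. The minimizer $y=\rho(u)$ has law $P_u$ and is independent of $T$. Given $(y,T)$, each $E_z-TP_u(z)$ with $z\in B_v\setminus\{y\}$ is exponential of mean one. So $z$ precedes $y$ with conditional probability at most $TP_u(y)Q_v(z)/Q_v(y)$. By \eqref{eq:chi}, the expected number of points preceding $\rho(u)$ is at most $\Gamma$. By Markov's inequality, a miss has probability at most $\beta/2$.

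\emph{Few maps.} Draw $R$ independent copies of the map and its lists, where $R$ is the least power of two exceeding $6d\ln(6N+3)/\beta$. For a fixed pair $(u,v)$, more than $\beta R$ copies miss with probability at most $e^{-\beta R/6}$, by the Chernoff bound. By periodicity only $(6N+3)^d$ pairs need to be considered. Hence some outcome works for all pairs. Fix it, let $r$ select a copy, and let $\cL(v)$ be the union of the $R$ lists of $v$. We may take $\ell=\lceil\log(R\lceil2\Gamma/\beta\rceil)\rceil$, which has the required size.
\end{proof}

\paragraph{Polynomial time.}
The preceding map searches an exponentially large box. We replace the search by a random nonlinear change of coordinates, under which a displacement of small Euclidean length has small $\ell_1$ length. Call $b\in\{0,1\}^D$ \emph{admissible} for $z\in[0,1]^D$ if $\norm{b-z}_\infty<1$. The next lemma is proved in Appendix~\ref{app:upper}.

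\begin{lemma}\label{lem:enc}
Fix an integer $p\ge2$ and $a>0$. For every $d$ there is a random Lipschitz map $\Phi:\R^d\to[0,1]^D$, with $D=\poly(d)$, that is sampled from $O(\log(d+1))$ bits. It comes with a decoder $\Dec(x,b)\in\Z^d$, defined whenever $b$ is admissible for $\Phi(x)$, such that:
\begin{enumerate}
\item[(a)] $\norm{\Dec(x,b)-x}_\infty<1$, and $\Dec(\cdot,b)$ is locally constant on its domain;
\item[(b)] for fixed $x,x'$, the $\ell_1$ length $\Lambda$ of the curve $t\mapsto\Phi(x'+t(x-x'))$, $t\in[0,1]$, satisfies $\norm\Lambda_{L^p}\le Ld^a\norm{x-x'}_2$.
\end{enumerate}
Both maps can be computed exactly in polynomial time on rational inputs. The constant $L\ge1$ and all implied constants depend only on $p$ and $a$.
\end{lemma}

In the new coordinates we can code as in~\cite{LBL}: the rounded vector differs from its reference in a few places, and each correction costs $O(\log d)$ bits.

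\begin{theorem}\label{thm:eff}
Fix $\alpha\in(0,1]$. For all $C\ge2$ there is a polynomial-time one-query $(C\eps,k\delta+0.1)$-steward that uses $n+O_\alpha\big(k(1+d^{1+\alpha}/C^2)\log(d+1)\big)$ random bits.
\end{theorem}
\begin{proof}
We construct an efficient $(C,\ell,1/(20d^4))$-list rounding with $\ell=O_\alpha((1+d^{1+\alpha}/C^2)\log(d+1))$ and apply Theorem~\ref{thm:frame}. Use Lemma~\ref{lem:enc} with $a=\alpha/4$ and $p=\lceil24/\alpha\rceil$. If $d<40(4L)^p$ or $C<6d^{\alpha/2}$, the identity map with $\cL(v)=v+\{-1,0,1\}^d$ and $\ell=2d$ suffices. Assume that neither holds. We may also assume $C\le6d$.

Let $M$ be the least power of two that is at least $dD$. Draw thresholds $\tau_1,\dots,\tau_D$, independently of $\Phi$, that are $p$-wise independent and uniform on $\{\frac13+\frac j{3M}:0\le j<M\}$. A random polynomial of degree less than $p$ over the field of size $M$ provides them from $p\log M$ bits. Define
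\[
b_i(x)=\mathbf 1[\Phi_i(x)>\tau_i],\qquad \Rd(x)=\Dec(x,b(x)).
\]
This is well defined because $\norm{b(x)-\Phi(x)}_\infty\le2/3$.

Fix $x,x'$ with $\norm{x-x'}_2\le d^{-\alpha/2}$. If $\Lambda<1/3$, then $b(x)$ is admissible along the whole curve in (b). Since the segment from $x'$ to $x$ is connected, (a) then gives $\Rd(x)=\Dec(x',b(x))$. Given $\Phi$, the bits $b_i(x)$ and $b_i(x')$ differ with probability at most $3|\Phi_i(x)-\Phi_i(x')|+1/M$. These probabilities sum to at most $3\Lambda+1/d$. By $p$-wise independence, at least $p$ bits differ with probability at most $(3\Lambda+1/d)^p$. Also $\mathbf 1[\Lambda\ge1/3]\le(3\Lambda)^p$. Thus, except with probability
\[
2\,\E(3\Lambda+1/d)^p\le2\left(3Ld^{-\alpha/4}+1/d\right)^p\le2(4L)^pd^{-6},
\]
we have $\Rd(x)=\Dec(x',b)$ for some $b$ that differs from $b(x')$ in fewer than $p$ places. Given $x'$ and the random bits, there are at most $(D+1)^p$ such values.

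Now put $N=\lfloor C\rfloor-2\ge C/2$. Split the coordinates into at most $1+8d^{1+\alpha}/C^2$ nonempty groups, each of size at most $N^2/d^\alpha$. On each group, padded with zeros, let $\rho_r(u)=N\,\Rd(u/N)$. All groups use the same $O_\alpha(\log d)$ random bits $r$. The error is less than $N\le C-2$.

If $\norm{u-v}_\infty\le1$, the restrictions of $u/N$ and $v/N$ to a group are at Euclidean distance at most $d^{-\alpha/2}$. Let $\cL(v)$ contain, for every $r$, all combinations over the groups of the values just described, multiplied by $N$. Its logarithmic size is $O_\alpha((1+d^{1+\alpha}/C^2)\log d)$. There are at most $d$ groups, so a miss has probability at most $2(4L)^pd^{-5}\le1/(20d^4)$.
\end{proof}

\begin{remark}
With thresholds uniform on $[1/3,2/3]$, the same argument gives, for all $x,x'$,
\[
\Pr[\Rd(x)\ne\Rd(x')]\le\Pr[\Lambda\ge1/3]+3\E\Lambda\le6Ld^a\norm{x-x'}_2.
\]
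This is the separation guarantee of~\cite{KORW} in polynomial time, at the price of a factor $O(d^a)$ for any fixed $a>0$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
The owner will keep track of the seeds that are consistent with the answers so far. The following lemma lets it shrink this set in every round. Put
\[
\xi=\frac{3q}{\sqrt{\delta2^n}},\qquad
\theta_1=\frac1{d+1},\qquad
\theta_2=\exp\left(-\frac d{2000\,qC^2}\right).
\]

\begin{lemma}\label{lem:round}
Let $C\ge1$. Let $A$ be a finite nonempty family of deterministic procedures, each of which makes at most $q$ queries to $f:\{0,1\}^n\to\R^d$ and outputs a vector. Set $\theta=\theta_1$ in general, and $\theta=\min\{\theta_1,\theta_2\}$ if all the procedures are nonadaptive. Then there are $\mu$ and a function $f$, $(1,\delta)$-concentrated at $\mu$, such that each $y$ with $\norm{y-\mu}_\infty\le C$ is output by at most a fraction $\theta+\xi$ of $A$.
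\end{lemma}
The proof is in Appendix~\ref{app:lower}. Our lower bound follows by iteration.

\begin{theorem}\label{thm:lower}
Let $C\ge1$ and $\delta'<1$. Every $q$-query $(C\eps,\delta')$-steward uses
\[
m>n_\delta-\log q+(k-1)\log\frac1{\theta+\xi}
\]
random bits, where $\theta=\theta_1$ in general and $\theta=\min\{\theta_1,\theta_2\}$ for a nonadaptive steward.
\end{theorem}
\begin{proof}
Given the earlier functions, each seed determines the steward's procedure for the next round. In each of the first $k-1$ rounds, the owner applies Lemma~\ref{lem:round} to the seeds consistent with the answers so far. If all these answers are accurate, at most $2^m(\theta+\xi)^{k-1}$ seeds remain. If the claimed inequality fails, this number is at most $\delta2^n/q$.

The last round is the usual attack on a sampler with few seeds~\cite{CEG}. Run each remaining seed on the zero function. Together they query at most $\delta2^n$ points and produce finitely many outputs. Choose $\mu_k$ at distance more than $C$ from all these outputs. Let $f_k$ equal $0$ on the queried points and $\mu_k$ elsewhere. This function is concentrated at $\mu_k$, and every remaining seed fails on it. So the steward fails with probability one.
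\end{proof}

\begin{corollary}\label{cor:tight}
Suppose $C\ge2$, $k\ge2$, $k\delta\le1/2$ and $n_\delta\ge8+\log k$. The least number of random bits of a one-query $(C\eps,k\delta+0.1)$-steward is
\[
n_\delta+\Theta\left(k\cdot\min\left\{n_\delta,\ \log(d+1)+d/C^2\right\}\right),
\]
with absolute implied constants.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $q=1$. Here $\theta\le1/2$ and $\xi=3\cdot2^{-n_\delta/2}\le3/16$. With $h=\min\{\log(1/\theta),\log(1/\xi)\}$ we get $\log\frac1{\theta+\xi}\ge\max\{1/2,h-1\}\ge h/3$. This is the lower bound.

For the upper bound, fix all but $n_1=\min\{n,\lceil n_\delta+\log(20k)\rceil\}$ input bits to zero. Each restricted function is $(\eps,\delta_1)$-concentrated with $\delta_1=\max\{\delta,1/(20k)\}$. Theorem~\ref{thm:opt} with $\gamma=0.05$ then uses $n_\delta+O(k(\log(d+1)+d/C^2))$ bits. Alternatively, a fresh string in each round uses $kn_1=O(kn_\delta)$ bits. Both stewards fail with probability at most $k\delta+0.1$.
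\end{proof}

\section{Conclusion}
A discrete prior centered at the unknown mean yields one-query stewards with the optimal tradeoff between randomness and error. Three issues remain. Our polynomial-time steward loses a factor $d^\alpha$, and its constants grow very quickly as $\alpha$ decreases. For very small $\gamma$, our term $k\log(1/\gamma)$ is worse than the term $\log k\log(1/\gamma)$ of~\cite{HK}. Finally, for $q>1$ we prove the bound involving $d/(qC^2)$ only for nonadaptive queries, and we do not prove a matching upper bound.

\appendix
\section{Comparison with Existing Work}\label{app:compare}
Table~\ref{tab} lists the bounds for one-query stewards.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Reference & Error & Random bits & Type\\
\midrule
\cite{HK} & $O(\eps)$ & $n+O(kd)$ & polynomial time\\
\cite{HK} & $O(\eps d)$ & $n+O(k\log(d+1))$ & polynomial time\\
Theorem~\ref{thm:eff} & $O(\eps d^{1/2+\alpha})$ & $n+O_\alpha(k\log(d+1))$ & polynomial time\\
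Theorem~\ref{thm:opt} & $C\eps$ & $n+O(k(\log(d+1)+d/C^2))$ & not explicit\\
\midrule
\cite{HK} & any & $n+\Omega(k)-O(\log(1/\delta))$ & lower bound\\
Theorem~\ref{thm:lower} & $C\eps$ & $n_\delta+\Omega(k(\log(d+1)+d/C^2))$ & lower bound\\
\bottomrule
\end{tabular}
\caption{The upper bounds have failure probability $k\delta+0.1$. The last row assumes the conditions of Corollary~\ref{cor:tight} and $\log(d+1)+d/C^2\le n_\delta$.\label{tab}}
\end{table}

\section{Omitted Proofs in Section~\ref{sec:frame}}\label{app:frame}
A \emph{coded tree} with block length $n_0$ is a rooted tree in which each internal node $v$ has a map from $\{0,1\}^{n_0}$ to its children, and positive weights $\Pi_v$ on its children that sum to at most one. A sequence of blocks determines a walk down the tree. The step from $v$ to a child $c$ has \emph{cost} $\log(1/\Pi_v(c))$.

The generator below is that of~\cite{INW}. Hoza and Klivans~\cite{HK} analyzed a variant of it for trees of bounded degree. We replace their degree bound by a bound on the typical cost.

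\begin{lemma}\label{lem:gen}
Let $k$ be a power of two, $a\ge1$, $h\ge0$ and $\eta\in(0,1/2]$. There is a generator of $k$ blocks, with seed length $n_0+O(ka+(h+\log(1/\eta))\log k)$ and running time polynomial in this length, with the following property. Consider a coded tree of depth $k$ in which, from every node and for every $j$, the next $j$ steps under uniform blocks cost more than $ja+h$ with probability at most $\eta$. Then the laws of the final leaf under the generator and under uniform blocks are within total variation distance $2k\eta$.
\end{lemma}
\begin{proof}
Let $\Gen_0$ be the identity. Let $\Gen_{i+1}$ output $(\Gen_i(s),\Gen_i(s'))$, where $s'$ is a random neighbor of a uniform $s$ in the graph of Lemma~\ref{lem:exp} with $\lambda_i=\eta2^{-(2^ia+h)/2}$. Summing $O(\log(1/\lambda_i))$ over $i<\log k$ gives the seed length.

Let $e_i$ be the largest total variation error of $\Gen_i$ over all starting nodes, so $e_0=0$. Fix a node $v$ and a set $F$ of nodes $2^{i+1}$ levels below it. Let $S$ be the set of nodes $2^i$ levels below $v$ whose path from $v$ costs at most $2^ia+h$. Products of weights along paths sum to at most one, so $|S|\le2^{2^ia+h}$.

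For $u\in S$, let $a_u$ be the probability that $\Gen_i$ leads from $v$ to $u$, and $b_u$ the probability that it leads from $u$ into $F$. Let $\bar a_u,\bar b_u$ be the same probabilities for uniform blocks. By Lemma~\ref{lem:exp} and Cauchy--Schwarz, $\Gen_{i+1}$ leads from $v$ into $F$ with probability at least
\[
\sum_{u\in S}\left(a_ub_u-\lambda_i\sqrt{a_u}\right)\ge\sum_{u\in S}a_ub_u-\eta\ge\sum_{u\in S}a_u\bar b_u-e_i-\eta\ge\sum_{u\in S}\bar a_u\bar b_u-2e_i-\eta.
\]
By hypothesis, the last sum is at least the probability of $F$ under uniform blocks minus $\eta$. Since $F$ was arbitrary, $e_{i+1}\le2e_i+2\eta$. Hence $e_{\log k}\le2k\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
Fix an owner. We form a tree whose nodes are histories and whose blocks are pairs $(X,r)$. Suppose the owner plays $(f,\mu)$ at a node. The block $(X,r)$ leads to the child $\bot$ if $\norm{f(X)-\mu}_\infty>1$. Otherwise it leads to the child given by the answer $\rho_r(\lfloor f(X)\rfloor)$. Let $k'<2k$ be the least power of two that is at least $k$. After a $\bot$, and after round $k$, extend the tree to depth $k'$ by single children of cost zero.

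On a walk without $\bot$ the tree reproduces the interaction, and every answer has error at most $(C-2)+1+1=C$. Under uniform blocks, $\bot$ occurs with probability at most $k\delta$. It remains to apply Lemma~\ref{lem:gen} with $\eta=\gamma/(2k')$.

At a node put $v=\lfloor\mu\rfloor$. Unless the child is $\bot$, we have $\norm{\lfloor f(X)\rfloor-v}_\infty\le1$, so there are at most $2^\ell3^d$ possible answers. Give weight $1/3$ to $\bot$, weight $2^{-\ell}/3$ to each answer in $\cL(v)$, and weight $2^{-\ell}3^{-d}/3$ to each other possible answer. A step then costs at most $\ell+2$, plus $2d$ if it is a miss. Under uniform blocks, each step is a miss with conditional probability at most $\gamma/(2d^4)$.

If $k'\le d^2$, the probability of any miss is at most $k'\gamma/(2d^4)\le\eta$. The lemma applies with $a=\ell+2$ and $h=0$.

If $k'>d^2$, let $W$ count the misses in $j$ steps. Then $\E2^W\le(1+\frac1{2d})^j\le2^{j/d}$, so $\Pr[W>j/d+\log(1/\eta)]\le\eta$. The lemma applies with $a=\ell+4$ and $h=2d\log(1/\eta)\le2\sqrt{k'}\log(1/\eta)$.

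In both cases $(h+\log(1/\eta))\log k'=O(k\log(2/\gamma))$, and the generator does not depend on the owner.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:upper}}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:enc}]
All maps below are built from smooth functions, maxima and minima. They are Lipschitz and have one-sided directional derivatives that obey the chain rule. A dot denotes this derivative at a fixed point $w$ of a cube, in a fixed direction $\Delta$ that points into the cube.

\emph{Step 1: a map in constant dimension.}
Let $K\ge2$ be a constant to be chosen, and put $J=1+\lceil15p\ln K\rceil$. Let $\sigma(t)=t^p/(t^p+(1-t)^p)$. For $w\in[0,1]^K$, let $B_w$ be the product law on $\{0,1\}^K$ with means $\sigma(w_j)$. Note that $B_w(y)>0$ exactly when $y$ is admissible for $w$.

We run $J$ independent trials, each of which tries to isolate one $y$, in the spirit of~\cite{VV}. For $i\le J$ and $y\in\{0,1\}^K$, draw $U_{i,y}$ independently and uniformly from the multiples of $2^{-K-4}$ in $(0,1]$. Put
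\[
A_{i,y}(w)=\clip_3\left(B_w(y)/U_{i,y}-2\right).
\]
Let $M_i(w)$ be the largest of the numbers $(A_{i,y}(w))_y$ minus the second largest. Define $G:[0,1]^K\to[0,1]^{J+K}$ by
\[
G_i=\min\{M_i,1\}\quad(i\le J),\qquad
G_{J+j}=w_j\cdot\clip_1\big(2-\max_iM_i\big)\quad(j\le K).
\]

Suppose $b$ is admissible for $G(w)$. If $b_i=1$ for some $i\le J$, take the first such $i$. Then $M_i(w)>0$, and we decode $b$ as the unique maximizer $y$ of $A_{i,y}(w)$, which has $B_w(y)>0$. Otherwise $M_i(w)<1$ for all $i$, so $G_{J+j}(w)=w_j$, and we decode $b$ as $(b_{J+1},\dots,b_{J+K})$. In both cases the result is admissible for $w$ and is locally constant in $w$.

\emph{Step 2: its derivatives.}
For $B_w(y)>0$, write $S_y=\dot B_w(y)/B_w(y)=\sum_j\Delta_j\zeta_j$. Here
\[
\zeta_j=\frac{p\,(y_j-\sigma(w_j))}{w_j(1-w_j)}\quad\text{if }0<w_j<1,
\]
and $\zeta_j=0$ otherwise. Under $y\sim B_w$ the $\zeta_j$ are independent and centered. If $w_j\le1/2$, then $\E|y_j-\sigma(w_j)|^p\le\sigma(w_j)\le(w_j/(1-w_j))^p$, so $\norm{\zeta_j}_{L^p}\le4p$. The case $w_j\ge1/2$ is symmetric. By \eqref{eq:mz}, $\norm{S}_{L^p(B_w)}\le8p^{3/2}\norm\Delta_2$.

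The derivative $\dot A_{i,y}$ vanishes unless $2\le B_w(y)/U_{i,y}\le5$. This event has probability at most $B_w(y)$, and on it $|\dot A_{i,y}|\le5|S_y|$. Since $|\dot M_i|\le2\max_y|\dot A_{i,y}|$, we get $\E|\dot M_i|^p\le10^p\sum_yB_w(y)|S_y|^p$. With $\kappa=80p^{3/2}$, this gives
\[
\|\dot G_i\|_{L^p}\le\|\dot M_i\|_{L^p}\le\kappa\norm\Delta_2\qquad(i\le J).
\]

Next, $M_i(w)=3$ whenever some $y$ has $U_{i,y}\le B_w(y)/5$ and all $z\ne y$ have $U_{i,z}>B_w(z)/2$. These events are disjoint for different $y$, and the condition on the other points $z$ has probability at least $1/2$. Thus
\[
\Pr[M_i(w)=3]\ge\frac12\sum_y\left(\frac{B_w(y)}5-2^{-K-4}\right)\ge\frac1{15}.
\]
If some $M_i(w)=3$, then $G_{J+j}$ vanishes near $w$. With $I_i=\mathbf 1[M_i(w)<3]$, we therefore have
\[
|\dot G_{J+j}|\le|\Delta_j|\prod_iI_i+\sum_i|\dot M_i|\prod_{i'\ne i}I_{i'}.
\]
The trials are independent and $(14/15)^{(J-1)/p}\le1/K$, so $\|\dot G_{J+j}\|_{L^p}\le(1+J\kappa)\norm\Delta_2/K$. We have found constants $L_i$, independent of $w$ and $\Delta$, such that
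\begin{equation}\label{eq:gadget}
\|\dot G_i\|_{L^p}\le L_i\norm\Delta_2,\qquad L:=\sum_{i=1}^{J+K}L_i=1+2J\kappa=O(p^{5/2}\log K).
\end{equation}
Choose $K$ so large that $L\le K^a$.

\emph{Step 3: recursion.}
Define $\Psi_h:[0,1]^{K^h}\to[0,1]^{(J+K)^h}$ as follows. The map $\Psi_0$ is the identity, and its decoder returns $b$. For $h\ge1$, split $w$ into $K^{h-1}$ blocks of size $K$, and apply the same copy of $G$ to every block. Let $w^{[i]}\in[0,1]^{K^{h-1}}$ collect the $i$th outputs of all blocks. Set
\[
\Psi_h(w)=\big(\Psi_{h-1}(w^{[1]}),\dots,\Psi_{h-1}(w^{[J+K]})\big),
\]
with one copy of $\Psi_{h-1}$ that is independent of $G$. Altogether $\Psi_h$ uses $h$ copies of $G$, hence $O(h)$ random bits.

To decode, apply the decoder of $\Psi_{h-1}$ to each of the $J+K$ parts, and then the decoder of $G$ to each block. By induction the result is admissible for $w$ and locally constant in $w$.

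We claim that
\begin{equation}\label{eq:rec}
\big\|\,\|\dot\Psi_h\|_1\big\|_{L^p}\le L^h\norm\Delta_2.
\end{equation}
This is clear for $h=0$. For $h\ge1$, let $\Delta^{(c)}$ be the part of $\Delta$ in block $c$. The triangle inequality in $L^{p/2}$ and \eqref{eq:gadget} give
\[
\big\|\,\|\dot w^{[i]}\|_2\big\|_{L^p}^2\le\sum_cL_i^2\|\Delta^{(c)}\|_2^2=L_i^2\norm\Delta_2^2.
\]
This step needs no independence between blocks. Given $G$, the point $w^{[i]}$ and the direction $\dot w^{[i]}$ are fixed. So, by induction, the $\ell_1$ norm of the $i$th part of $\dot\Psi_h$ has $L^p$ norm at most $L^{h-1}L_i\norm\Delta_2$. Summing over $i$ proves \eqref{eq:rec}.

\emph{Step 4: from the cube to $\R^d$.}
Take $h=\lceil\log_Kd\rceil$, so that $L^h\le Ld^a$ and $D=(J+K)^h=\poly(d)$. Let $w(x)_j$ be the distance from $x_j$ to the nearest even integer. Pad $w(x)$ with zeros, and set $\Phi(x)=\Psi_h(w(x))$.

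If $y$ is admissible for $w(x)$, there is a unique integer of parity $y_j$ at distance less than one from $x_j$, and it is locally constant in $x_j$. Applied to the output of the decoder of $\Psi_h$, this defines $\Dec$ and proves (a). Along the segment from $x'$ to $x$, the right derivative of $w$ has norm $\norm{x-x'}_2$. Integrating \eqref{eq:rec} with Minkowski's inequality proves (b).

Finally, $G$ takes a constant number of rational operations, so each level multiplies bit lengths by at most a constant. There are $O(\log d)$ levels and $\poly(d)$ evaluations of $G$. Exact evaluation therefore takes polynomial time.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}
We prove Lemma~\ref{lem:round} by first choosing $f$ at random. Suppose we are given a center $\mu$, a finitely supported law $D_\mu$ on the $\ell_\infty$ ball of radius one around $\mu$, and a vector $e\in[0,1]^{\{0,1\}^n}$. Independently for each $x$, \emph{erase} $x$ with probability $e_x$ and set $f(x)=0$. If $x$ is not erased, draw $f(x)$ from $D_\mu$.

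Run a uniformly chosen procedure of $A$ on this random $f$. Let $\pi_x$ be the probability that it queries $x$, and $O(y)$ the probability that it outputs $y$. Let $O_f(y)$ be the latter probability given $f$. Put $\beta=3q/(\delta2^n)$, and call $(\mu,e)$ \emph{balanced} if
\[
e_x=\min\{1,\pi_x/\beta\}\quad\text{for all }x.
\]
In a balanced pair, frequently queried points are always erased. Treating such points separately is familiar from~\cite{IR}.

\begin{lemma}\label{lem:freeze}
If $(\mu,e)$ is balanced, then some $f$ is $(1,\delta)$-concentrated at $\mu$ and satisfies $O_f(y)\le O(y)+\xi$ for all $y$.
\end{lemma}
\begin{proof}
Run independent procedures $s,s'\in A$ on independent functions $f,f'$. Let $f''$ agree with $f$ on the points queried by $s$, and with $f'$ elsewhere. The values of $f$ at unqueried points are independent of the first run, so $(s,s',f'')$ has the law of $(s,s',f)$. Both runs are unchanged on $f''$ unless they share a query $x$ with $e_x<1$. This has probability at most $\sum_{x:e_x<1}\pi_x^2\le\beta q$. Comparing the probabilities that the two outputs agree, we get
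\[
\E_f\sum_y(O_f(y)-O(y))^2=\E_f\sum_yO_f(y)^2-\sum_yO(y)^2\le\beta q=\xi^2/3.
\]
The expected number of erased points is at most $q/\beta=\delta2^n/3$. By Markov's inequality, with probability at least $1/3$ we have both $\sum_y(O_f(y)-O(y))^2\le\xi^2$ and at most $\delta2^n$ erasures.
\end{proof}

Call $y$ \emph{accurate} if $\norm{y-\mu}_\infty\le C$. Lemma~\ref{lem:round} follows from Lemma~\ref{lem:freeze} and the next two lemmas.

\begin{lemma}
For a suitable $D_\mu$, some balanced pair has $O(y)\le\theta_1$ for all accurate $y$.
\end{lemma}
\begin{proof}
Let $D_\mu(u)=\prod_j(1-|u_j-\mu_j|)_+$ for $u\in\Z^d$. Let $(\mu,e)$ range over $\Omega=[-C-2,C+2]^d\times[0,1]^{\{0,1\}^n}$. Only finitely many functions $f$, and hence finitely many outputs, can occur. All $\pi_x$ and $O(y)$ are continuous on $\Omega$, so the set $\Omega_0$ of balanced pairs is closed.

Suppose that the claim fails. Then at each point of $\Omega_0$ at least one, and at most $d$, of the weights
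\[
\omega_y=\left(O(y)-\frac1{d+1}\right)_+\left(C+1-\norm{y-\mu}_\infty\right)_+
\]
are positive. The map $g=\sum_y\omega_yy/\sum_y\omega_y$ is continuous on $\Omega_0$ and satisfies $\norm{\mu-g}_\infty\le C+1$. Its image lies in a finite union of convex hulls of at most $d$ points. This union has measure zero, so some $c\in[-1,1]^d$ lies outside it.

By Tietze's theorem, $\mu-g$ extends to a continuous map $H:\Omega\to[-C-1,C+1]^d$. By Brouwer's theorem, the map
\[
(\mu,e)\longmapsto\big(c+H(\mu,e),\ (\min\{1,\pi_x/\beta\})_x\big)
\]
has a fixed point in $\Omega$. This point is balanced, so it satisfies $\mu=c+\mu-g$. Hence $g=c$ there, a contradiction.
\end{proof}

\begin{lemma}
If the procedures are nonadaptive, then for a suitable $D_\mu$, some balanced pair has $O(y)\le\theta_2$ for all accurate $y$.
\end{lemma}
\begin{proof}
Now $\pi_x$ does not depend on $(\mu,e)$, so one vector $e$ is balanced for every $\mu$. Take the window $\nu$ with $N=\lceil4\sqrt q\rceil\le5\sqrt q$. We use centers $\mu=v/N$ with $v\in\Z^d$, and let $D_\mu$ be the law of $u/N$ for $u\sim P_v$. Write $O_v$ for the corresponding output law.

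\emph{One coordinate.}
For $i\in\Z$ and $z\in\Z^q$, put $T(i,z)=\prod_{l\le q}\nu(z_l-i)$ and $\lambda(z)=\sum_iT(i,z)$. We ignore all $z$ with $\lambda(z)=0$. Let $I$ be an interval of $H\le11C\sqrt q$ integers. We claim that the operator $(Tg)(i)=\sum_zT(i,z)g(z)$, from $L^2(\lambda)$ to $\ell^2(I)$, has squared norm at most
\[
\chi:=1-\frac1{1000\,qC^2}.
\]
Its adjoint sends $\phi$, extended by zero outside $I$, to $\bar\phi(z)=\sum_iT(i,z)\phi(i)/\lambda(z)$. By \eqref{eq:hell}, the total variation distance between $T(i,\cdot)$ and $T(i+1,\cdot)$ is at most $\sqrt{3q}/N\le1/2$. Using $(a-c)^2+(b-c)^2\ge(a-b)^2/2$, we obtain
\begin{align*}
\norm\phi_2^2-\norm{\bar\phi}_{L^2(\lambda)}^2
&=\sum_{i,z}T(i,z)\big(\phi(i)-\bar\phi(z)\big)^2\\
&\ge\frac14\sum_{i,z}\min\{T(i,z),T(i+1,z)\}\big(\phi(i)-\phi(i+1)\big)^2\\
&\ge\frac18\sum_i\big(\phi(i)-\phi(i+1)\big)^2\ \ge\ \frac{\norm\phi_2^2}{8H^2}.
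\end{align*}
The last step uses Cauchy--Schwarz, since each of the $H$ values of $\phi$ on $I$ is a sum of at most $H$ increments. As $8H^2\le1000\,qC^2$, the claim follows.

\emph{All coordinates.}
For $\mathbf u=(u_1,\dots,u_q)\in(\Z^d)^q$, let $g_y(\mathbf u)$ be the probability of output $y$ when the $l$th distinct query point has value $u_l/N$ unless it is erased. The probability is over the procedure and the erasures. The functions $g_y$ do not depend on $v$, they sum to one, and $O_v(y)=(T^{\otimes d}g_y)(v)$.

Let $V=\{1,\dots,R\}^d$, and let $\mathcal U$ be the finite set of $\mathbf u$ that have positive probability under some $v\in V$. Only centers within distance $2N$ of $V$ give positive probability to $\mathcal U$, so $\lambda^{\otimes d}(\mathcal U)\le(R+4N)^d$.

The set of $v$ for which a given $y$ is accurate is a product of intervals, each with at most $2CN+1\le11C\sqrt q$ integers. Operator norms between Hilbert spaces multiply under tensor products. Applying this to $g_y\mathbf 1_{\mathcal U}$ and summing over $y$ gives
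\[
\sum_{v\in V}\ \sum_{y\text{ accurate for }v}O_v(y)^2\le\chi^d\sum_{\mathbf u\in\mathcal U}\lambda^{\otimes d}(\mathbf u)\sum_yg_y(\mathbf u)^2\le\chi^d(R+4N)^d.
\]
Hence for some $v\in V$ the inner sum is at most $(\chi(1+4N/R))^d$. Since $\chi<\exp(-1/(1000\,qC^2))$, this is at most $\theta_2^2$ when $R$ is large enough.
\end{proof}

\end{document}
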